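# A Direct Proof That Three Restrictions Do Not Force Fairness of Polynomial Time Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case and Kötzing 2009 studied learning from positive data over uniformly polynomial time decidable hypothesis spaces with certain closure properties. They showed that polynomial update time costs no learning power there, under any combination of postdictive completeness, conservativeness and prudence. Their proof passes through a chain of normal forms for learners.

The present paper gives a short, self-contained proof. It runs Pitt's delayed learner on the sorted data and applies a single test to the result. No normal form theorem and no locking sequence is needed, and the closure properties can be dropped.

## 1 Introduction

A learner TxtEx-*learns* a language $L$ [Gol67] iff, given longer and longer initial segments of any listing of $L$, it eventually keeps repeating one correct hypothesis. It works *in polynomial time* iff each conjecture takes time polynomial in the size of the data seen so far. Pitt [Pit89] observed that this requirement can be met unfairly: a learner may put off a long computation until its input has grown enough to pay for it.

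Yoshinaka [Yos09] proposed to exclude such *delaying tricks* by combining three restrictions. A *postdictively complete*, or consistent, learner [BB75] makes only conjectures that contain the data. A *conservative* learner [Ang80] keeps a conjecture until the data contradict it. A *prudent* learner [OSW86] conjectures only languages that it learns.

The main theorem of Case and Kötzing [CK09, Theorem 13] refutes this proposal for uniformly polynomial time decidable hypothesis spaces. It comprises sixteen equalities, since any combination of the restrictions may be imposed, either on texts for the targets or on all inputs. Its proof rests on nine auxiliary statements, most of whose proofs are omitted there. For conservative learners, total conservativeness, total postdictive completeness, set-drivenness and polynomial time are obtained by four successive transformations. The remaining cases use a separate delaying theorem and partially set-driven learners, which are usually obtained by a search for locking sequences [Ful90].

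We prove all sixteen equalities directly (Theorem 8 in Section 3), and obtain [CK09, Theorem 10] on the way (Theorem 6). The other hypothesis spaces studied in [CK09] are not treated here.

The idea is as follows. A delayed conjecture may fail to contain the current data $D$, and the obvious repair is to conjecture $D$ itself. Prudence then obliges us to learn $D$. We therefore make this repair only when a test *depending on $D$ alone* fails, so that $D$ is learned automatically. On an infinite target, the test succeeds from some point on. The first conjecture to pass the test already gives a conservative learner. When conservativeness is not required, the test merely decides when Pitt's learner may be used.

Several ingredients are known. Our delayed learner is Pitt's, essentially in the form used in [KP14]. Apart from [CK09], the closest work is that of Lange and Zeugmann [LZ96], who make conservative learners of indexed families set-driven over a suitably chosen hypothesis space. The shape of our learner $f$ follows their construction as we recall it: a search for a tell-tale [Ang80], bounded by the number of data, with the data set as fallback. Kinber and Stephan [KS95] showed, conversely, that set-driven learners can be made conservative. Repairing inconsistent conjectures and running a learner on sorted data are standard devices; see, for example, [BBD+20a] and [BBD+20b], respectively. That set-drivenness, total postdictive completeness and total conservativeness together give prudence was noted in [CK09, Proposition 21]. Our contribution is to make one polynomial time test do all the work within the given hypothesis space. None of these results is assumed below.

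## 2 Mathematical Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[0,i)=\{0,\dots,i-1\}$. A *text* is a function $T:\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. Its initial segment of length $n$ is $T[n]$. The *content* of a finite or infinite sequence is the set of numbers occurring in it, and a *text for* $L$ is a text with content $L$. The letters $\rho,\sigma$ denote finite sequences, and $D,D'$ denote finite sets. For infinite $X$ we put $\mathrm{card}(X)=\infty$.

Sequences and finite sets are coded efficiently, as in [CK09]. The size of a code is linear in the total size of the entries and is at least their number. Initial segments and content can be computed in polynomial time. The learners we construct treat a number that is not a code as the empty input. $\mathbf{PF}$ is the set of polynomial time computable functions.

### 2.1 Learning Criteria Modules

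**Definition 1.** Throughout, $U=(U_e)_{e\in\mathbb N}$ is a numbering of subsets of $\mathbb N$ such that "$x\in U_e$" is decidable in time polynomial in the sizes of $e$ and $x$. Further, $r\in\mathbf{PF}$ satisfies $U_{r(D)}=D$ for all $D$.

These assumptions are made in [CK09, Section 3], together with effective closure under union, intersection and difference with finite sets. We do not need the closure.

**Definition 2.** A *learner* is a partial computable function $h$ from finite sequences to $\mathbb N$. It *learns* $L$ iff, on each text $T$ for $L$, there is an $e$ with $U_e=L$ and $h(T[n])=e$ for all large $n$. On a text $T$, the learner obeys

- $\mathcal R^2$, the trivial restriction, iff all $h(T[n])$ are defined;
- $\mathbf{Pcp}$ iff, for all $n$, $h(T[n])$ is defined and $\mathrm{content}(T[n])\subseteq U_{h(T[n])}$;
- $\mathbf{Conv}$ iff $h(T[n+1])=e$ whenever $h(T[n])=e$ and $\mathrm{content}(T[n+1])\subseteq U_e$;
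- $\mathbf{PcpConv}$ iff it obeys both $\mathbf{Pcp}$ and $\mathbf{Conv}$.

**Definition 3.** Let $\delta$ be one of these restrictions. The criterion $\mathbf{TxtG}\delta\mathbf{Ex}_U$ asks a learner to learn each member of a class and to obey $\delta$ on the texts for these members. The *total* version $\mathcal T\delta\mathbf{TxtGEx}_U$ asks for $\delta$ on all texts. The prefix $\mathbf{PF}$ asks that the learner be in $\mathbf{PF}$. With $\mathbf{Sd}$ in place of $\mathbf G$, the learner is *set-driven*: it receives $\mathrm{content}(T[n])$ instead of $T[n]$. A criterion also names the collection of classes learnable under it.

For a criterion $C$, we let $\mathrm{Id}\,C=C$. A class $\mathcal L$ is in $\mathbf{Prud}\,C$ iff some learner $C$-learns a class $\mathcal M\supseteq\mathcal L$ and, on texts for members of $\mathcal M$, outputs only indices for members of $\mathcal M$. For $\mathcal T\mathbf{Prud}\,C$, every output on any input must be such an index.

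The passage from $\mathcal L$ to $\mathcal M$ is the "overlearning" that [CK09] uses but leaves out of its displayed definition of prudence. Section 4 shows that the theorem has to be read this way.

## 3 Uniformly Polytime Decidable Hypothesis Spaces

Fix a learner $h$ and a program for it. For $\rho$ of length $n$, Pitt's delayed learner is
$$d(\rho)=h(\sigma),\quad\text{where $\sigma$ is the longest initial segment of $\rho$ on which $h$ halts within $n$ steps.}$$
If there is no such $\sigma$, then $d(\rho)={?}$, and any condition mentioning $U_?$ counts as false. Clearly $d$ is computable in polynomial time. If $h$ converges on a text, then $d$ converges on it to the same index, because the length of $\sigma$ tends to infinity.

For $X\subseteq\mathbb N$, let $T_X$ be the sorted text for $X$, with $T_X(x)=x$ for $x\in X$ and $T_X(x)=\#$ otherwise. Put
$$e(X,i)=d(T_X[i]).$$
For fixed $i$, this depends only on $X\cap[0,i)$. We say that $i$ *fits* $X$ iff
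$$i\le\mathrm{card}(X)\qquad\text{and}\qquad U_{e(X,i)}\cap[0,i)\ \subseteq\ X\ \subseteq\ U_{e(X,i)}.\tag{1}$$
A set is *exceptional* iff it is finite and no number fits it. Define a set-driven learner by
$$f(D)=\begin{cases}r(D),&\text{if $D$ is exceptional;}\\ e(D,i),&\text{if $i$ is the least number that fits $D$.}\end{cases}\tag{2}$$

The first lemma says that $f$ obeys all three restrictions, whatever $h$ may be.

**Lemma 4.** The learner $f$ is in $\mathbf{PF}$, obeys $\mathbf{PcpConv}$ on all texts, and learns every language that it conjectures. In particular, it learns every exceptional set.

*Proof:* Only $\mathrm{card}(D)+1$ values of $i$ need to be tried. Each takes one evaluation of $d$, on a sequence of polynomial size, and at most $i+\mathrm{card}(D)$ membership tests. So exceptionality is decidable in polynomial time, and $f\in\mathbf{PF}$. In both cases of (2) we have $D\subseteq U_{f(D)}$, which gives $\mathbf{Pcp}$. We claim that
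$$D\subseteq D'\subseteq U_{f(D)}\ \Longrightarrow\ f(D')=f(D).\tag{3}$$

If $D$ is exceptional, then $D'=D$. Otherwise, let $i$ be the least number that fits $D$. By (1), both $D$ and $D'$ agree with $U_{f(D)}$ below $i$. Hence $e(D',k)=e(D,k)$ for all $k\le i$, and $i$ fits $D'$. If some $k<i$ fitted $D'$, then we would have $k\le\mathrm{card}(D)$ and
$$U_{e(D,k)}\cap[0,k)\ \subseteq\ D'\cap[0,k)\ \subseteq\ D\ \subseteq\ D'\ \subseteq\ U_{e(D,k)},$$
so $k$ would fit $D$, contrary to the choice of $i$. This proves (3).

Conservativeness is immediate from (3). Every text for $U_{f(D)}$ eventually shows all of $D$, and from then on, by (3), $f$ outputs $f(D)$. Thus $f$ learns $U_{f(D)}$. □

Next we determine the limit of $f$ on the other targets of $h$.

**Lemma 5.** Suppose that $h$ learns $L$ and that $L$ is not exceptional. Then there is a least $i$ that fits $L$. For each text $T$ for $L$ and all large $n$, the set $D_n=\mathrm{content}(T[n])$ is not exceptional, and $f(D_n)=e(L,i)$.

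*Proof:* For finite $L$, some number fits by assumption. For infinite $L$, every large $i$ fits, since $d$ converges on $T_L$ to an index for $L$.

Now fix $k$. The sets $D_n$ increase to $L$, so for all large $n$:

- $D_n\cap[0,k)=L\cap[0,k)$, and hence $e(D_n,k)=e(L,k)$;
- $k\le\mathrm{card}(D_n)$ iff $k\le\mathrm{card}(L)$;
- $D_n\subseteq U_{e(L,k)}$ iff $L\subseteq U_{e(L,k)}$.

For such $n$, the number $k$ fits $D_n$ iff it fits $L$. Apply this to $k=0,\dots,i$, where $i$ is the least number that fits $L$. □

For conservative $h$, this limit is correct. That gives the following theorem, which is [CK09, Theorem 10].

**Theorem 6.** We have
$$\mathcal T\mathbf{PrudPF}\mathcal T(\mathbf{PcpConv})\mathbf{TxtSdEx}_U=\mathbf{TxtGConvEx}_U.$$

*Proof:* The inclusion "$\subseteq$" is clear. For "$\supseteq$", by Lemma 4 it suffices to show that $f$ learns each non-exceptional $L$ that $h$ learns conservatively. By Lemma 5, $f$ converges on every text for $L$ to $e=e(L,i)$, where $i$ fits $L$. This $e$ is a conjecture of $h$ on $T_L$, and $L\subseteq U_e$. Being conservative, $h$ never abandons $e$ on $T_L$. Since $h$ learns $L$, it follows that $U_e=L$. □

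If $h$ is not conservative, the limit of $f$ may be too large. In that case we let $d$ overrule $f$. With $D=\mathrm{content}(\rho)$, define
$$g(\rho)=\begin{cases}d(\rho),&\text{if $D$ is not exceptional and $D\subseteq U_{d(\rho)}$;}\\ f(D),&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 7.** The learner $g$ is in $\mathbf{PF}$ and obeys $\mathbf{Pcp}$ on all texts. It learns every exceptional set and every language that $h$ learns.

*Proof:* The first sentence follows from (4) and from Lemma 4 and its proof. On a text for an exceptional set $L$, the learner $g$ outputs $r(L)$ once all of $L$ has appeared. Let $T$ be a text for a non-exceptional $L$ that $h$ learns. Then $d$ converges on $T$ to an index for $L$. By Lemma 5, the first case of (4) therefore applies to $T[n]$ for all large $n$, so $g$ converges to the same index. □

We can now prove the main result, which is [CK09, Theorem 13].

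**Theorem 8.** For all $\delta\in\{\mathcal R^2,\mathbf{Pcp},\mathbf{Conv},\mathbf{PcpConv}\}$, $\mathcal D\in\{\mathrm{Id},\mathbf{Prud}\}$ and $\mathcal D'\in\{\mathrm{Id},\mathcal T\mathbf{Prud}\}$,
$$\mathcal D\mathbf{PFTxtG}\delta\mathbf{Ex}_U=\mathcal D\mathbf{TxtG}\delta\mathbf{Ex}_U$$
and
$$\mathcal D'\mathbf{PF}\mathcal T\delta\mathbf{TxtGEx}_U=\mathcal D'\mathcal T\delta\mathbf{TxtGEx}_U.$$

*Proof:* Only "$\supseteq$" needs proof. Let $h$ witness that $\mathcal L$ belongs to one of the right-hand sides.

If $\delta$ is $\mathbf{Conv}$ or $\mathbf{PcpConv}$, then $\mathcal L\in\mathbf{TxtGConvEx}_U$. The learner from Theorem 6, applied to the content of the input, learns $\mathcal L$ in polynomial time and obeys all three restrictions totally. So $\mathcal L$ belongs to every left-hand side.

If $\delta$ is $\mathcal R^2$ or $\mathbf{Pcp}$, we use $g$. By Lemma 7, only prudence remains to be checked. Let $\mathcal M\supseteq\mathcal L$ witness the prudence of $h$. By (2) and (4), for each $\rho$, with $D=\mathrm{content}(\rho)$, one of the following holds:

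(a) $g(\rho)=h(\sigma)$ for some $\sigma$ with $\mathrm{content}(\sigma)\subseteq D$;

(b) $g(\rho)=r(D)$ and $D$ is exceptional.

For $\mathcal T\mathbf{Prud}$, let $\mathcal M'$ consist of $\mathcal M$ and all exceptional sets. Then $g$ learns $\mathcal M'$ by Lemma 7, and by (a) and (b) it conjectures only members of $\mathcal M'$.

For $\mathbf{Prud}$, let $\mathcal M'$ consist of $\mathcal M$ and the exceptional subsets of members of $\mathcal M$. Again $g$ learns $\mathcal M'$. If $\rho$ begins a text for a member of $\mathcal M'$, then $D\subseteq M$ for some $M\in\mathcal M$. In case (a), $\sigma$ begins a text for $M$, so $U_{g(\rho)}\in\mathcal M$. In case (b), $U_{g(\rho)}=D\in\mathcal M'$. □

## 4 Prudence and Overlearning

This section concerns only the wording of the definition of prudence and is not used above.

The introduction of [CK09] describes a prudent learner as one whose conjectures are for languages it learns, and it expressly permits learning more than the given class. Definition 3 follows this. One could instead ask only that the conjectures made on texts for $\mathcal L$ be for languages the learner learns. Theorem 8 holds in that reading too, by Theorem 6, Lemma 7 and the alternatives (a) and (b).

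The formulas in [CK09, Definition 8], taken literally, require $\mathcal M=\mathcal L$. The next proposition shows that this cannot be the intended meaning.

**Proposition 9.** Suppose that $\mathcal M=\mathcal L$ is required in Definition 3. Then, for some $U$ satisfying all the assumptions of [CK09, Section 3], the four equalities that involve both prudence and postdictive completeness fail.

*Proof:* Let $U_e$ be the finite set with code $e$, or $\emptyset$ if $e$ is not a code. This numbering satisfies Definition 1 and has the closure properties. Let $\mathcal L=\{[0,2^k)\mid k\in\mathbb N\}$. Conjecturing the least member of $\mathcal L$ that contains the data learns $\mathcal L$ and obeys all three restrictions totally, with $\mathcal M=\mathcal L$.

The sequence whose only entry is $2^k$ has size $O(k)$ and begins a text for a member of $\mathcal L$. On it, a postdictively complete learner with conjectures in $\mathcal L$ must write the code of a set with more than $2^k$ elements. This is impossible in polynomial time. □
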